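\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Gra}{Gra}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Tseng's Algorithm with Extrapolation from a Longer Past:\\
Stepsizes beyond $1/(2\beta)$ and the Sharp Limit for Smooth Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

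\begin{document}
\maketitle

\noindent\textbf{Abstract:} We ask how far one forward evaluation can carry Tseng's algorithm for the sum of a maximally monotone operator and a monotone $\beta$-Lipschitzian operator in a Hilbert space. Extrapolation from the past halves the number of evaluations, but it also halves the admissible stepsize, so both versions advance by at most $1/(2\beta)$ per evaluation. We show that a longer past does better. An explicit five-step scheme, with one forward and one backward evaluation per iteration, converges on the whole class for stepsizes below $\sqrt{13/40}/\beta\approx0.570/\beta$, and it admits variable metrics and error terms. For affine forward operators, the exact limit over all such multistep schemes is $4/(3\sqrt3\,\beta)\approx0.770/\beta$. After finitely many automatic restarts, the same stepsizes work for smooth nonlinear operators. Under strong monotonicity they give a linear rate whose leading constant no deterministic algorithm can improve. A primal-dual algorithm with an enlarged stepsize range follows.

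\section{Introduction}

Saddle point problems in machine learning, equilibrium models and variational models of image restoration all lead to inclusions in which a set-valued monotone operator is added to a Lipschitzian one; see \cite{BC,Bohm,BAC}. We consider the following two problems.

\medskip
\noindent\textbf{Problem 1} Let $\Hc$ be a real Hilbert space, let $A:\Hc\to2^{\Hc}$ be maximally monotone, and let $B:\Hc\to\Hc$ be monotone and $\beta$-Lipschitzian with $\beta>0$. Assuming that $\zer(A+B)\ne\emptyset$,
\[
\text{find }\bar x\in\Hc\text{ such that }0\in A\bar x+B\bar x .
\]

\noindent\textbf{Problem 2} Let $\Hc$ and $A$ be as above, let $C:\Hc\to\Hc$ be monotone and $\nu$-Lipschitzian with $\nu>0$, let $G$ be maximally monotone on a real Hilbert space $\mathcal G$, and let $L:\Hc\to\mathcal G$ be bounded and linear. Assuming that $A+L^*GL+C$ has a zero,
\[
\text{find }(\bar x,\bar v)\in\Hc\oplus\mathcal G\text{ such that }-L^*\bar v\in A\bar x+C\bar x\text{ and }\bar v\in G(L\bar x).
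\]

Since $B$ need not be cocoercive, the forward-backward algorithm may diverge on Problem 1. Two standard remedies fit the template \cite{Bohm,Tongnoi}
\begin{equation}\label{general}
p_n=J_{\gamma A}(x_n-\gamma Bz_n),\qquad x_{n+1}=p_n+\gamma(Bz_n-Bp_n).
\end{equation}
\begin{enumerate}[label=\arabic*.]
\item The choice $z_n=x_n$ is Tseng's algorithm \cite{Tseng}. It evaluates $B$ twice per iteration and converges for $\gamma<1/\beta$. Error terms and variable metrics were added in \cite{BAC,VuVM}.
\item The choice $z_n=p_{n-1}$ is extrapolation from the past, an idea of Popov \cite{Popov}. It gives the method of Malitsky and Tam \cite{MT}, which evaluates $B$ once and converges for $\gamma<1/(2\beta)$. Shehu \cite{Shehu} showed that this bound is sharp. Tongnoi \cite{Tongnoi} added error terms and variable metrics of norm at most $\mu$, for stepsizes below $1/(\sqrt{10}\mu\beta)$.
\end{enumerate}

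The deblurring experiments in \cite{Tongnoi} suggest how these methods should be compared. With $\gamma\approx0.1636$, both need exactly $4802$ iterations to reach a prescribed objective value. With $\gamma\approx0.0789$, the inexact method needs between $9971$ and $9976$. The product of the stepsize and the iteration count is about $786$ in the first case and $787$ in the second. Progress is thus governed by the accumulated stepsize, as it is in the known ergodic bounds \cite{Bohm}.

By this measure, extrapolation from the past gains nothing, because both algorithms are limited to $1/(2\beta)$ per evaluation of $B$. The guarantees for the extragradient method \cite{Nem}, for operator extrapolation \cite{KLL} and, once their averaging is accounted for, for golden ratio algorithms \cite{ABM,STV} do not exceed this value either. We know of no method that has been shown to exceed it on all of Problem 1. This leads to our question.

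\begin{quote}
\emph{Can extrapolation from the past deliver more than $1/(2\beta)$ per evaluation, and if so, how much more?}
\end{quote}

To make it precise, write $(Fp)_n=\sum_kf_kp_{n-k}$ for a polynomial $F(z)=\sum_kf_kz^k$ and a sequence $p=(p_n)_{n\in\mathbb Z}$, and put $Bp=(Bp_n)_{n\in\mathbb Z}$. A \emph{one-call scheme} is a pair $(V,H)$ of real polynomials with
\begin{equation}\label{normal}
V(0)>0,\quad H(0)=0,\qquad V(1)=0,\quad V'(1)=-1,\quad H(1)=1 .
\end{equation}
Its \emph{run} from $p_0$ with stepsize $\gamma>0$ is defined by $p_n=p_0$ for $n\le0$ and
\begin{equation}\label{scheme}
(\forall n\ge1)\qquad 0\in(Vp)_n+\gamma Ap_n+\gamma(HBp)_n .
\end{equation}
By the first two conditions in \eqref{normal}, an iteration costs one resolvent and one evaluation of $B$. The other three say that \eqref{scheme} discretizes $\dot p\in-(A+B)p$ with time step $\gamma$, so $\gamma$ cannot be inflated by rescaling. The method of Malitsky and Tam is $V=1-z$, $H=2z-z^2$.

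We give a five-step scheme that converges on all of Problem 1 for $\gamma\beta<\sqrt{13/40}$ (Theorem \ref{thm:five}). We then show that some one-call scheme converges for every $A$ and every affine $B$ if and only if
\[
\gamma\beta<\theta_*:=\frac{4}{3\sqrt3}.
\]
With finitely many restarts, this range extends to smooth nonlinear $B$ (Theorem \ref{thm:sharp}). The larger stepsizes improve the ergodic bound and the linear rate in proportion. For nonsmooth $B$ we do not determine the best constant, but we confine it to $[\sqrt{13/40},\theta_*]$.

In numerical analysis, \eqref{scheme} is an implicit-explicit multistep method \cite{ARW}. Our energy estimates follow the multiplier technique \cite{NO}, known in optimization through integral quadratic constraints \cite{LRP}. Function theory has long been used to design iterations for linear equations \cite{NV} and to bound stability regions \cite{JN}; see \cite{Azizian} for games. The work closest to ours is that of Shugart and Altschuler \cite{SA}, who obtained $\theta_*$ from the conformal map of the half-disc as a lower complexity bound for Krylov methods on unconstrained linear problems. That constant and its geometric origin are theirs. We prove that a splitting method attains it with an arbitrary maximally monotone $A$ and a smooth nonlinear $B$.

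Section 2 collects notation and tools. Section 3 treats the five-step scheme with variable metrics and error terms. Section 4 determines the largest stepsize, Section 5 gives linear rates, and Section 6 deals with Problem 2.

\section{Preliminaries}

We write $J_A=(\Id+A)^{-1}$, and $\rightharpoonup$ denotes weak convergence. The set $\mathcal S(\Hc)$ of bounded self-adjoint operators carries the Loewner order $\succcurlyeq$, and $\mathcal P_\alpha(\Hc)=\{U\in\mathcal S(\Hc):U\succcurlyeq\alpha\Id\}$. For every $W\in\mathcal S(\Hc)$, positive or not, we abbreviate $\ip{Wx}{x}$ by $\|x\|_W^2$. The open unit disc and the unit circle are $\D$ and $\T$, and
\[
K=\{\zeta\in\mathbb C:|\zeta|\le1,\ \re\zeta\ge0\},\qquad\theta=\gamma\beta .
\]
Unless stated otherwise, $A$ and $B$ are as in Problem 1. We use the following known facts.

\begin{lemma}\label{lem:known}\leavevmode
\begin{enumerate}
\item \textup{\cite{BC}} The operator $A+B$ is maximally monotone. Hence, if $u_n\in(A+B)p_n$ and $u_n\to0$, every weak sequential cluster point of $(p_n)$ lies in $\zer(A+B)$.
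\item \textup{(Opial's lemma \cite{BC})} If $(\|x_n-x\|)$ converges for every $x$ in a nonempty set $Z$ that contains all weak sequential cluster points of $(x_n)$, then $(x_n)$ converges weakly to a point of $Z$.
\item \textup{\cite{Tseng}} Tseng's algorithm with stepsize $\lambda$ satisfies, for every $x\in\zer(A+B)$,
\[
\|x_{n+1}-x\|^2\le\|x_n-x\|^2-(1-\lambda^2\beta^2)\|x_n-p_n\|^2.
\]
\item \textup{\cite{CV}} Let $\alpha>0$, let $(\eta_n)\in\ell^1_+$, and let $U_n\in\mathcal P_\alpha(\Hc)$ satisfy
\begin{equation}\label{metric}
\mu=\sup_n\|U_n\|<+\infty,\qquad(1+\eta_n)U_{n+1}\succcurlyeq U_n .
\end{equation}
Then $W_n=U_n^{-1}$ satisfies $\alpha^{-1}\Id\succcurlyeq W_n\succcurlyeq\mu^{-1}\Id$ and $(1+\eta_n)W_n\succcurlyeq W_{n+1}$, and $(W_n)$ converges pointwise to some $W_\infty\in\mathcal P_{1/\mu}(\Hc)$.
\end{enumerate}
\end{lemma}

\begin{definition}
A one-call scheme is of \emph{Tseng type} if $H'(1)=0$. Equivalently,
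\begin{equation}\label{RP}
V(z)=1-z+\frac{(1-z)^2}{z}R(z),\qquad H(z)=1-\frac{(1-z)^2}{z}P(z),
\end{equation}
where $R(z)=\sum_{k=1}^r\rho_kz^k$ and $P(z)=\sum_{k=1}^r\kappa_kz^k$ are real, $\rho_1>-1$ and $\kappa_1=1$.
\end{definition}

For such a scheme and any sequence with $p_n=p_0$ for $n\le0$, set
\begin{equation}\label{notation}
\begin{aligned}
d_n&=p_n-p_{n-1},& g_n&=Bp_n-Bp_{n-1},& w_n&=\gamma(Pg)_n-(Rd)_n,\\
x_n&=p_{n-1}-w_n,\quad& u_n&=\gamma^{-1}(x_n-x_{n+1}),\quad& D_n&=\tfrac12\|d_n\|^2+\ip{w_n}{d_n}.
\end{aligned}
\end{equation}
In particular $w_1=0$ and $x_1=p_0$. By \eqref{RP},
\begin{equation}\label{differences}
(Vp)_n=d_n+(Rd)_{n+1}-(Rd)_n,\qquad(HBp)_n-Bp_n=(Pg)_n-(Pg)_{n+1}.
\end{equation}
Therefore $-\gamma u_n=(Vp)_n+\gamma((HBp)_n-Bp_n)$, and \eqref{scheme} says exactly that $u_n\in(A+B)p_n$. With $h_n=\sum_{k=2}^r(\rho_kd_{n+1-k}-\gamma\kappa_kg_{n+1-k})$, a run reads
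\[
\begin{cases}
p_n=J_{\frac{\gamma}{1+\rho_1}A}\Big(\dfrac{x_n-\gamma Bp_{n-1}+\rho_1p_{n-1}-h_n}{1+\rho_1}\Big),\\[2mm]
x_{n+1}=p_n+\gamma(Bp_{n-1}-Bp_n)+\rho_1d_n+h_n .
\end{cases}
\]
For $R=0$ and $P=z$ this is \eqref{general} with $z_n=p_{n-1}$.

\begin{lemma}\label{lem:energy}
Let $x\in\Hc$, and put
\[
\Phi_n=\tfrac12\|p_n-x\|^2-\ip{w_{n+1}}{p_n-x},\qquad\Sigma_N=\sum_{n=1}^ND_n-\tfrac12\|w_{N+1}\|^2 .
\]
Then
\begin{gather}
\gamma\ip{u_n}{p_n-x}+D_n=\Phi_{n-1}-\Phi_n,\label{onestep}\\
\tfrac12\|x_{N+1}-x\|^2+\gamma\sum_{n=1}^N\ip{u_n}{p_n-x}+\Sigma_N=\tfrac12\|p_0-x\|^2.\label{energy}
\end{gather}
Moreover, a run with $\sum_n\|d_n\|^2<+\infty$ converges weakly to a point of $\zer(A+B)$.
\end{lemma}

\begin{proof}
Pairing $\gamma u_n=w_{n+1}-w_n-d_n$ with $p_n-x$ gives \eqref{onestep}. Summation gives \eqref{energy}, since $2\Phi_N=\|x_{N+1}-x\|^2-\|w_{N+1}\|^2$. If $\sum_n\|d_n\|^2<+\infty$, then $w_n\to0$, $u_n\to0$, and $(\Sigma_N)$ converges. For a run and a zero $x$, the terms $\ip{u_n}{p_n-x}$ are nonnegative, so \eqref{energy} shows that $(\|x_n-x\|)$ converges. Lemma \ref{lem:known}(i) and (ii) finish the proof.
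\end{proof}

Finally, let $\psi(z)=\sum_{k\ge-1}\psi_kz^k$ be the conformal map of $\D$ onto $(\mathbb C\cup\{\infty\})\setminus K$ with $\psi_{-1}<0$. By symmetry its coefficients are real, and it maps $(0,1)$ increasingly onto $(-\infty,0)$. The derivative in the next lemma appears in \cite[Corollary 2.15]{SA}, and part (ii) is the classical criterion for starlikeness.

\begin{lemma}\label{lem:psi}\leavevmode
\begin{enumerate}
\item The map $\psi$ extends continuously to $\T$, with $\psi(\T)=\partial K$, and analytically to a neighbourhood of $1$, with $\psi(1)=0$ and $\psi'(1)=1/\theta_*$.
\item For $\zeta\in K$ and $z\in\D\setminus\{0\}$, we have $\re\dfrac{\zeta-\psi(z)}{z\psi'(z)}\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The M\"obius map $\zeta\mapsto(1-i\zeta)/(1+i\zeta)$ sends the exterior of $K$ onto the sector $0<\arg<3\pi/2$. Its power $f$ of exponent $2/3$ maps this exterior onto the upper half-plane, with $f(\infty)=e^{2\pi i/3}$, $f(0)=1$ and $|f'(0)|=4/3$. Up to a unimodular factor, $\psi^{-1}=(f-e^{2\pi i/3})/(f-e^{-2\pi i/3})$. This gives both extensions, and $|(\psi^{-1})'(0)|=\frac43\cdot\frac{\sqrt3}{3}=\theta_*$.

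(ii) For $s\ge1$ the function $\zeta+s(\psi-\zeta)$ omits the convex set $K$. By Schwarz's lemma, $|\psi^{-1}(\zeta+s(\psi(z)-\zeta))|\le|z|$, with equality at $s=1$. Differentiate the logarithm of the left side at $s=1$.
\end{proof}

\section{A Variable Metric Five-Step Algorithm with Error Terms}

Consider the scheme of Tseng type with
\begin{equation}\label{coeff}
R(z)=\frac{20z+19z^2+16z^3+10z^4}{260},\qquad P(z)=\frac{13z+2z^2+z^3}{13}.
\end{equation}
By \eqref{RP},
\[
260V(z)=280-281z-2z^2-3z^3-4z^4+10z^5,\qquad13H(z)=24z-10z^2-z^4 .
\]
For any sequence $(p_n)$ we abbreviate
\begin{equation}\label{hat}
\widehat p_n=\frac{281p_{n-1}+2p_{n-2}+3p_{n-3}+4p_{n-4}-10p_{n-5}}{280}.
\end{equation}

\begin{theorem}\label{thm:five}
In Problem 1, let $(U_n)$ and $\mu$ be as in Lemma \ref{lem:known}(iv), let $(a_n)$ and $(b_n)$ be absolutely summable sequences in $\Hc$, and let
\[
0<\gamma<\sqrt{\frac{13}{40}}\;\frac1{\mu\beta}.
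\]
Let $p_n=p_0\in\Hc$ for $n\le0$, and set
\begin{equation}\label{five}
(\forall n\ge1)\quad
\begin{cases}
y_n=\widehat p_n-\dfrac{\gamma}{14}U_n\big(24Bp_{n-1}-10Bp_{n-2}-Bp_{n-4}+a_n\big),\\[2mm]
p_n=J_{\frac{13}{14}\gamma U_nA}(y_n)+b_n .
\end{cases}
\end{equation}
Then the following hold.
\begin{enumerate}
\item $\sum_n\|p_n-p_{n-1}\|^2<+\infty$.
\item $p_n\rightharpoonup\bar x$ for some $\bar x\in\zer(A+B)$.
\item If $U_n=\Id$ and $a_n=b_n=0$ for all $n$, then $\bar p_N=\frac1N\sum_{n=1}^Np_n$ satisfies
\[
(\forall(x,u)\in\Gra(A+B))\qquad\ip{u}{\bar p_N-x}\le\frac{\|p_0-x\|^2}{2\gamma N}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item The assumptions on the metrics and errors are those of \cite{Tongnoi}, although our stepsize is constant. The term $a_n$ covers summable errors in the stored values of $B$.
\item After $N$ evaluations of $B$, the coefficient of $\beta\|p_0-x\|^2/N$ in (iii) can be brought arbitrarily close to $\sqrt{10/13}\approx0.877$. For both algorithms \eqref{general}, the corresponding coefficient is $1$ \cite{Bohm}.
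\end{enumerate}
\end{remark}

The gain comes from the monotonicity of $B$ between iterates that are four steps apart.

\begin{lemma}\label{lem:key}
Let $(p_n)$ be any sequence with $p_n=p_0$ for $n\le0$ and $p_n=x$ for $n>N$. Put
\[
\xi_n=10d_{n+1}-4d_n-3d_{n-1}-2d_{n-2}-d_{n-3},\qquad
\mathcal E(W)=\frac14\sum_{n\in\mathbb Z}\|d_n\|_W^2+\frac1{520}\sum_{n\in\mathbb Z}\|\xi_n\|_W^2 .
\]
For the scheme \eqref{coeff}, every $W\in\mathcal S(\Hc)$ and every $\mu>0$, the following hold.
\begin{enumerate}
\item $\displaystyle\sum_{n=1}^N\ip{W(Vp)_n}{p_n-x}=\mathcal E(W)-\tfrac12\|p_0-x\|_W^2$.
\item $\displaystyle\mathcal E(\mu^{-1}\Id)+\gamma\sum_{n=1}^N\ip{(HBp)_n-Bp_n}{p_n-x}\ge\Big(\frac1{4\mu}-\frac{10}{13}\mu\theta^2\Big)\sum_n\|d_n\|^2$.
\item $\displaystyle\sum_nD_n\ge\Big(\frac14-\frac{10}{13}\theta^2\Big)\sum_n\|d_n\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sums over $1\le n\le N$ may be extended to $\mathbb Z$, since the added terms vanish.

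(i) Let $s_k=\sum_n\ip{Wd_{n-k}}{d_n}$. By \eqref{differences} and summation by parts, the left side equals
\[
-\tfrac12\|p_0-x\|_W^2+\tfrac12s_0-\tfrac1{260}(20s_1+19s_2+16s_3+10s_4).
\]
Expanding the squares gives $\sum_n\|\xi_n\|_W^2=130s_0-2(20s_1+19s_2+16s_3+10s_4)$, and (i) follows.

(ii) In the same way,
\[
\sum_n\ip{(HBp)_n-Bp_n}{p_n-x}=\sum_n\ip{(Pg)_n}{d_n}=\frac1{13}\sum_n\ip{g_n}{13d_{n+1}+2d_{n+2}+d_{n+3}}.
\]
Since $B$ is monotone,
\[
0\le\sum_n\ip{Bp_n-Bp_{n-4}}{p_n-p_{n-4}}=\sum_n\Big\langle g_n,\sum_{|j|\le3}(4-|j|)d_{n+j}\Big\rangle .
\]
Subtract $\frac1{13}$ of this sum, and use $\|g_n\|\le\beta\|d_n\|$ and Young's inequality. This gives
\[
\gamma\sum_n\ip{(Pg)_n}{d_n}\ge\frac\gamma{13}\sum_n\ip{g_n}{\xi_n}\ge-\frac1{520\mu}\sum_n\|\xi_n\|^2-\frac{10}{13}\mu\theta^2\sum_n\|d_n\|^2 ,
\]
which is (ii).

(iii) The identities above show that $\sum_nD_n=\mathcal E(\Id)+\gamma\sum_n\ip{(Pg)_n}{d_n}$. Apply (ii) with $\mu=1$.
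\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:five}]
We first gather the errors into one summable term. We then apply Lemma \ref{lem:key} to the sequence that follows the iterates up to time $N$ and then jumps to a solution. This yields (i), and the terms left over identify the weak limit.

Let $W_n=U_n^{-1}$ and $\tilde p_n=p_n-b_n$. The resolvents in \eqref{five} are well defined, because $U_nA$ is maximally monotone for the scalar product $\ip{W_n\cdot}{\cdot}$. The vector
\[
\tilde u_n=\tfrac{14}{13\gamma}W_n(y_n-\tilde p_n)+B\tilde p_n
\]
belongs to $(A+B)\tilde p_n$ and satisfies
\begin{equation}\label{perturbed}
\gamma\tilde u_n+W_n(Vp)_n+\gamma\big((HBp)_n-Bp_n\big)=e_n,
\end{equation}
where $e_n=\frac{14}{13}W_nb_n-\frac\gamma{13}a_n+\gamma(B\tilde p_n-Bp_n)$ is absolutely summable.

(i) Fix $x\in\zer(A+B)$ and put
\[
\Theta_N=\sum_{n=1}^N\|d_n\|^2+\|p_N-x\|^2,\qquad m_n=\ip{\tilde u_n}{\tilde p_n-x}\ge0 .
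\]
Below, $c$ denotes constants independent of the indices. By \eqref{differences} and \eqref{perturbed}, $\|\tilde u_n\|\le c(\sqrt{\Theta_n}+\|e_n\|)$. Pairing \eqref{perturbed} with $p_n-x$ therefore gives
\begin{multline}\label{paired}
\gamma m_n+\ip{W_n(Vp)_n}{p_n-x}+\gamma\ip{(HBp)_n-Bp_n}{p_n-x}\\
=\ip{e_n}{p_n-x}-\gamma\ip{\tilde u_n}{b_n}\le c(\|e_n\|+\|b_n\|)(1+\Theta_n).
\end{multline}
Let $\mathcal E_N$ be the functional of Lemma \ref{lem:key} for the sequence $(\dots,p_{N-1},p_N,x,x,\dots)$. The squared increments of this sequence sum to $\Theta_N$, and $\mathcal E_N(W)$ is linear and nondecreasing in $W$. Writing $W_n=W_N+\sum_{k=n}^{N-1}(W_k-W_{k+1})$ and using Lemma \ref{lem:key}(i), we obtain
\[
\sum_{n=1}^N\ip{W_n(Vp)_n}{p_n-x}=\mathcal E_N(W_N)+\sum_{k=1}^{N-1}\mathcal E_k(W_k-W_{k+1})-\tfrac12\|p_0-x\|_{W_1}^2 .
\]
Put $\Delta_k=(1+\eta_k)W_k-W_{k+1}\succcurlyeq0$. Then
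\[
\mathcal E_k(W_k-W_{k+1})\ge\mathcal E_k(\Delta_k)-c\eta_k\Theta_k,\qquad\mathcal E_N(W_N)\ge\mathcal E_N(\mu^{-1}\Id).
\]
The stepsize condition says that $\varepsilon=\frac1{4\mu}-\frac{10}{13}\mu\theta^2$ is positive. Summing \eqref{paired} and using Lemma \ref{lem:key}(ii), we find $(t_n)\in\ell^1_+$ such that, for all $N$,
\begin{equation}\label{master}
\varepsilon\Theta_N+\gamma\sum_{n=1}^Nm_n+\sum_{k=1}^{N-1}\mathcal E_k(\Delta_k)\le\tfrac12\|p_0-x\|_{W_1}^2+\sum_{n=1}^Nt_n(1+\Theta_n).
\end{equation}
Choose $n_0$ with $\sum_{n>n_0}t_n\le\varepsilon/2$. Then $\varepsilon\max_{n\le N}\Theta_n\le c+\frac\varepsilon2\max_{n\le N}\Theta_n$, so $(\Theta_n)$ is bounded. This proves (i) and the boundedness of $(p_n)$. Returning to \eqref{master}, we also get
\begin{equation}\label{sums}
\sum_nm_n<+\infty,\qquad\sum_k\mathcal E_k(\Delta_k)<+\infty .
\end{equation}

(ii) By (i) and \eqref{perturbed}, $\tilde u_n\to0$. Hence every weak sequential cluster point of $(p_n)$ is a zero. Let $x$ and $x'$ be two of them, and let $y=x-x'$. The first part of \eqref{sums}, applied to $x$ and to $x'$, shows that $\sum_n\ip{\tilde u_n}{y}$ converges. The series $\sum_n((HBp)_n-Bp_n)$ telescopes by \eqref{differences} and converges too. By \eqref{perturbed}, so does $\sum_n\ip{W_ny}{(Vp)_n}$.

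Now $(Vp)_n=q_n-q_{n-1}$ with the bounded sequence $q_n=p_n-x+(Rd)_{n+1}$, so
\[
\sum_{n=1}^N\ip{W_ny}{(Vp)_n}=\ip{W_Ny}{q_N}-\ip{W_1y}{q_0}+\sum_{k=1}^{N-1}\ip{(\Delta_k-\eta_kW_k)y}{q_k}.
\]
Since $q_k$ is a fixed linear combination of five increments of $(\dots,p_k,x,x,\dots)$,
\[
2|\ip{\Delta_ky}{q_k}|\le\|y\|_{\Delta_k}^2+\|q_k\|_{\Delta_k}^2\le\|y\|_{\Delta_k}^2+c\,\mathcal E_k(\Delta_k).
\]
The right side is summable, by telescoping and \eqref{sums}. Thus $\ip{W_Ny}{q_N}$ converges, and so does $\ip{W_\infty y}{p_N-x}$ by Lemma \ref{lem:known}(iv). Along subsequences converging weakly to $x$ and to $x'$, its limits are $0$ and $-\|y\|_{W_\infty}^2$. Hence $y=0$.

(iii) For every $x\in\Hc$, parts (i) and (ii) of Lemma \ref{lem:key} give $\gamma\sum_{n=1}^N\ip{u_n}{p_n-x}\le\frac12\|p_0-x\|^2$. By monotonicity, $\ip{u}{p_n-x}\le\ip{u_n}{p_n-x}$.
\end{proof}

\begin{remark}
The coefficients \eqref{coeff} are the best possible for this argument. Let $(f_n)_{n\in\mathbb Z}$ be orthonormal, and assign to $p_n=f_1+\dots+f_n$ the value
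\[
Bp_n=-\frac{\beta}{\sqrt{130}}(10f_{n+1}+6f_n+3f_{n-1}+f_{n-2}).
\]
For $k=1,2,3$ and $k\ge4$ respectively, $\ip{Bp_{n+k}-Bp_n}{p_{n+k}-p_n}$ is $4,1,0,0$ times $\beta/\sqrt{130}$, and $\|Bp_{n+k}-Bp_n\|^2$ is $130,220,272,292$ times $\beta^2/130$. So all monotonicity and Lipschitz inequalities hold between these points. Yet, whatever $R$ and $P$ are, $D_n=\frac12-10\theta/\sqrt{130}$ for $n\ge2$, which is negative when $\theta>\sqrt{13/40}$. This limits the method of proof only, since the data need not extend to an operator as in Problem 1.
\end{remark}

\section{The Largest Stepsize for Affine and Smooth Operators}

We call $B$ \emph{smooth} if it is Fr\'echet differentiable and $B'$ is uniformly continuous on bounded sets. In finite dimension this just means that $B$ is of class $C^1$.

For smooth operators we use the following restart rule, which needs no information about $B'$. Take a scheme of Tseng type with $\lambda:=\gamma/V(0)<1/\beta$, and note that its first step is $p_1=J_{\lambda A}(p_0-\lambda Bp_0)$. Starting from $y_0\in\Hc$, round $j=1,2,\dots$ has two parts.
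\begin{enumerate}[label=(\alph*)]
\item Run Tseng's algorithm with stepsize $\lambda$ from $y_{j-1}$ until an iterate $x$ satisfies $\|x-J_{\lambda A}(x-\lambda Bx)\|\le1/j$. Call this iterate $p_0$.
\item Run the scheme from $p_0$ for as long as
\begin{equation}\label{test}
j\,\Sigma_N\ge\sum_{n=1}^N\|d_n\|^2-1 .
\end{equation}
If \eqref{test} first fails at $N$, choose $k\in\{0,\dots,N\}$ maximizing $\Sigma_k$, set $y_j=x_{k+1}$, and start the next round.
\end{enumerate}
Part (a) terminates by Lemma \ref{lem:known}(iii). Computing $\Sigma_N$ requires no additional evaluation of $B$.

\begin{theorem}\label{thm:sharp}
Let $\theta=\gamma\beta>0$ and $\theta_*=4/(3\sqrt3)$.
\begin{enumerate}
\item If $\theta\ge\theta_*$, then for every one-call scheme there is an instance of Problem 1 on $\mathbb R^2$, with $A=0$ and $B$ linear, for which every run with $p_0\ne0$ is unbounded.
\item If $\theta<\theta_*$, there is a scheme of Tseng type, depending only on $\theta$ and with $\gamma/V(0)<1/\beta$, such that the following hold for every instance of Problem 1.
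\begin{enumerate}[label=(\arabic*)]
\item If $B$ is affine, every run satisfies $\sum_n\|d_n\|^2<+\infty$ and converges weakly to a point of $\zer(A+B)$.
\item If $B$ is smooth, then for every $y_0$ there are only finitely many rounds. The run in the last round satisfies $\sum_n\|d_n\|^2<+\infty$ and converges weakly to a point of $\zer(A+B)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{energy} and \eqref{test}, the last round $j$ satisfies the ergodic bound of Theorem \ref{thm:five}(iii), with numerator $\|p_0-x\|^2+2/j$. The memory $r$ is finite but depends on $\theta$, and we make no attempt to minimize it.
\end{remark}

The proof has three stages. We construct the scheme from $\psi$, convert its positivity on $\T$ into an estimate that tolerates a slowly varying derivative, and show that each late restart reduces the squared distance to a solution by a fixed amount. On $\T$ we have $(1-z)^2/z=-|1-z|^2$ and $\re(1-z)=\frac12|1-z|^2$, so \eqref{RP} gives
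\begin{equation}\label{symbol}
\re\big(V(z)+\theta\zeta H(z)\big)=\theta\re\zeta+|1-z|^2\varphi(z,\zeta),\qquad
\varphi(z,\zeta):=\tfrac12+\re\big(\theta\zeta P(z)-R(z)\big).
\end{equation}

\begin{lemma}\label{lem:design}
For $0<\theta<\theta_*$ there are $\varepsilon>0$ and a scheme of Tseng type such that $V(0)>\theta/\theta_*$ and
\begin{equation}\label{positive}
(\forall(z,\zeta)\in\T\times K)\qquad\re\big(V(z)+\theta\zeta H(z)\big)\ge2\varepsilon|1-z|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:psi}, the functions $V_*=-\psi/(z\psi')$ and $H_*=1/(\theta_*z\psi')$ are analytic in $\D$ and near $1$. They satisfy \eqref{normal} with $V_*(0)=1$, and $\re(V_*+\theta_*\zeta H_*)\ge0$ on $\D\cup\{1\}$ for all $\zeta\in K$.

Choose $s\in(0,1)$ such that $6\varepsilon:=1-(1+s)\theta/\theta_*$ is positive. The polynomial $\phi(z)=(1-s)z+sz^2$ maps $\overline\D$ into $\D\cup\{1\}$, fixes $0$ and $1$, and has $\phi'(1)=1+s$. Hence
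\[
\widetilde V=\frac\theta{\theta_*}V_*\circ\phi+6\varepsilon(1-z),\qquad\widetilde H=H_*\circ\phi
\]
are analytic near $\overline\D$, have real coefficients, and satisfy \eqref{normal}. Moreover, $\widetilde V(0)>\theta/\theta_*$ and
\[
\re(\widetilde V+\theta\zeta\widetilde H)\ge3\varepsilon|1-z|^2\quad\text{on }\T\times K.
\]
Taking $\zeta=\pm i$ gives $\theta|\im\widetilde H(e^{it})|\le\re\widetilde V(e^{it})=O(t^2)$, so $\widetilde H'(1)=0$. Thus $\widetilde V$ and $\widetilde H$ have the form \eqref{RP} with functions $\widetilde R$ and $\widetilde P$ that are analytic near $\overline\D$. Take for $R$ and $P$ Taylor polynomials of order $r\ge1$ with $|R-\widetilde R|+\theta|P-\widetilde P|\le\varepsilon$ on $\T$. This preserves $\rho_1$ and $\kappa_1$, and \eqref{positive} follows from \eqref{symbol}.
\end{proof}

Fix this scheme. It satisfies $\gamma\beta/V(0)<\theta_*<1$, as the restart rule requires. Put
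\[
E_n=\ip{(Vd)_n+\gamma(Hg)_n}{d_n}.
\]
The next proof freezes coefficients, as in the stability theory of difference schemes; cf.\ \cite{LN}.

\begin{lemma}\label{lem:frozen}
There are $\varepsilon_0,c_0,\omega>0$, depending only on $\theta$, with the following property. Let $M_m,\dots,M_N$ be monotone linear operators with $\|M_n\|\le\beta$ and $\|M_n-M_{n-1}\|\le\omega\beta$. Let $d_n\in\Hc$ and $g_n=M_nd_n$ for $m\le n\le N$, and let $d_n=g_n=0$ otherwise. Then the quantities $w_n,D_n,E_n$ formed from $(d_n)$ and $(g_n)$ satisfy
\[
\sum_{n=m}^N(D_n+c_0E_n)\ge\varepsilon_0\sum_{n=m}^N\|d_n\|^2+\tfrac12\|w_{N+1}\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\chi(z,\zeta)=\re(V(z)+\theta\zeta H(z))-\varepsilon|1-z|^2$. By \eqref{positive} and \eqref{symbol}, $\chi\ge0$ on $\T\times K$, and $\chi=0$ only if $z=1$ and $\re\zeta=0$. When $\re\zeta=0$, the same two formulas give $\varphi(z,\zeta)\ge2\varepsilon$ for $z\ne1$, hence also for $z=1$. So $\chi$ is positive on the compact set $\{\varphi\le\varepsilon\}$, and for every sufficiently large $c_0$,
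\begin{equation}\label{strict}
\varphi+c_0\chi\ge\varepsilon\quad\text{on }\T\times K .
\end{equation}
Since $d_{N+1}=0$, we have $\|d_{N+1-k}\|^2\le k\sum_n\|d_n-d_{n-1}\|^2$. We may therefore fix $c_0$ so large that also
\[
c_0\varepsilon\sum_n\|d_n-d_{n-1}\|^2\ge\tfrac12\|w_{N+1}\|^2.
\]
It then suffices to prove that $Q\ge\frac\varepsilon2\sum_n\|d_n\|^2$, where
\[
Q=\sum_{n\in\mathbb Z}\big(D_n+c_0E_n-c_0\varepsilon\|d_n-d_{n-1}\|^2\big)
=\sum_{n\in\mathbb Z}\sum_{k=0}^{r+1}\ip{(\alpha_k\Id+\alpha_k'\beta^{-1}M_{n-k})d_{n-k}}{d_n}.
\]
Here the real numbers $\alpha_k,\alpha_k'$ depend only on $\theta$, and we set $M_n=M_m$ for $n<m$ and $M_n=M_N$ for $n>N$.

Suppose first that $M_n=M$ for all $n$. Let $f(z)=\sum_nd_nz^n$, with values in the complexification of $\Hc$. Since $M$ is monotone and $\|M\|\le\beta$, we have $\ip{Mf(z)}{f(z)}=\beta\zeta(z)\|f(z)\|^2$ with $\zeta(z)\in K$. By Parseval's identity and \eqref{strict},
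\[
Q=\frac1{2\pi}\int_{\T}(\varphi+c_0\chi)(z,\zeta(z))\,\|f(z)\|^2\,|dz|\ge\varepsilon\sum_n\|d_n\|^2 .
\]

In general, take an integer $l>r+1$. For each $i\in\mathbb Z$, apply the last inequality with $M=M_i$ to the sequence $(d_n)$ set to zero outside the window $\{i,\dots,i+l-1\}$. Sum over $i$ and divide by $l$. The right side becomes $\varepsilon\sum_n\|d_n\|^2$. A pair $(n-k,n)$ lies in $l-k$ windows, and for each of them $\|M_i-M_{n-k}\|\le l\omega\beta$. Hence the left side differs from $Q$ by at most
\[
\sum_{k=0}^{r+1}(|\alpha_k|+|\alpha_k'|)\Big(\frac kl+l\omega\Big)\sum_n\|d_n\|^2 .
\]
Choosing first $l$ large and then $\omega$ small proves the lemma with $\varepsilon_0=\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Identify $\mathbb R^2$ with $\mathbb C$. If $A$ and $B$ are multiplications by complex numbers $a$ and $b$ with $V(0)+\gamma a\ne0$, then taking differences in \eqref{scheme} gives the identity of power series
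\begin{equation}\label{generating}
\sum_{n\ge1}d_nz^n=\frac{-\gamma(a+b)p_0\,z}{V(z)+\gamma a+\gamma bH(z)} .
\end{equation}
If $(a+b)p_0\ne0$ and the denominator has a zero in $\D$, the run is unbounded. Take $a=0$ and $b=\beta\zeta$ with $\zeta\in K\setminus\{0\}$. It suffices to show that $\theta<\theta_*$ if none of the polynomials $V+\theta\zeta H$ vanishes in $\D$.

In that case the nonconstant rational function $F=-V/(\theta H)$ omits $K\setminus\{0\}$ on $\D$. Being an open map, it omits $K$. Also $F(0)=\infty$, $F(1)=0$ and $F'(1)=1/\theta$. By Schwarz's lemma, $h(z)=\psi^{-1}(F(z))/z$ satisfies $|h|\le1$ on $\D$. It is analytic near $1$, with $h(1)=1$ and $h'(1)=\theta_*/\theta-1$.

If $h\equiv1$, then $\psi$ is rational, so $\re\psi(e^{it})$ is real analytic in $t$. This is impossible, since it vanishes on an interval but not identically. Hence $1-\re h$ is a positive harmonic function. Harnack's inequality gives $1-\re h(s)\ge c(1-s)$ on $(0,1)$ for some $c>0$. Therefore $h'(1)>0$, that is, $\theta<\theta_*$.

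(ii) Along a run, $-(Vp)_n-\gamma(HBp)_n\in\gamma Ap_n$ for $n\ge1$. The initialization and the monotonicity of $A$ give
\begin{equation}\label{En}
E_1=V(0)\|d_1\|^2,\qquad E_n\le0\quad(n\ge2).
\end{equation}
We have $g_n=M_nd_n$ with $M_n=\int_0^1B'(p_{n-1}+sd_n)\,ds$, which is monotone and has norm at most $\beta$. With $c_1=c_0V(0)$, Lemma \ref{lem:frozen} yields
\begin{equation}\label{balance}
\Sigma_N\ge\varepsilon_0\sum_{n=1}^N\|d_n\|^2-c_1\|d_1\|^2
\quad\text{if }\|M_n-M_{n-1}\|\le\omega\beta\text{ for }2\le n\le N .
\end{equation}
Fix $x\in\zer(A+B)$. By \eqref{energy},
\begin{equation}\label{fejer}
\|x_{N+1}-x\|^2+2\Sigma_N\le\|p_0-x\|^2 .
\end{equation}

(1) If $B$ is affine, $(M_n)$ is constant. Then \eqref{balance} and \eqref{fejer} give $\sum_n\|d_n\|^2<+\infty$, and Lemma \ref{lem:energy} applies.

(2) Since $\Sigma_0=0$, Lemma \ref{lem:known}(iii) and \eqref{fejer} show that a round that ends at time $N$ satisfies
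\begin{equation}\label{rounds}
\|y_j-x\|^2\le\|y_{j-1}-x\|^2-2\max_{0\le k\le N}\Sigma_k\le\|y_{j-1}-x\|^2 .
\end{equation}
Whenever step $n$ of part (b) is performed, \eqref{test} holds at $n-1$. Thus $\Sigma_{n-1}\ge-1$, and $\|x_n-x\|^2\le\|y_0-x\|^2+2$. Since $p_n=x_n+w_n+d_n$, there is a ball, independent of the round, that contains $p_0,\dots,p_n$ provided $\|d_1\|,\dots,\|d_n\|\le1$. By uniform continuity of $B'$ on this ball, there is $\delta\in(0,1]$ such that the hypothesis of \eqref{balance} holds whenever $\|d_1\|,\dots,\|d_N\|\le\delta$. Furthermore, \eqref{En} gives a constant $\Lambda\ge1$ with
\[
\|d_n\|\le\Lambda\max_{k<n}\|d_k\|\qquad(n\ge2).
\]

In round $j$ we have $\|d_1\|\le1/j$. Let $j$ be so large that
\[
\frac1j\le\min\{\delta,\varepsilon_0\},\qquad\frac{c_1}{j^2}\le\min\Big\{\frac1j,\frac{\varepsilon_0\delta^2}{2\Lambda^2}\Big\},
\]
and suppose that the round ends at time $N$. If $\|d_n\|\le\delta$ for all $n\le N$, then \eqref{balance} implies \eqref{test} at $N$, a contradiction. So there is a first index $k+1\in\{2,\dots,N\}$ with $\|d_{k+1}\|>\delta$. Then $\max_{n\le k}\|d_n\|>\delta/\Lambda$, and \eqref{balance} gives $\Sigma_k\ge\varepsilon_0\delta^2/(2\Lambda^2)$. By \eqref{rounds}, the round lowers the squared distance to $x$ by at least $\varepsilon_0\delta^2/\Lambda^2$. This can happen only finitely often.

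In the last round, \eqref{test} holds for all $N$ and $(\Sigma_N)$ is bounded above by \eqref{fejer}. Hence $\sum_n\|d_n\|^2<+\infty$, and Lemma \ref{lem:energy} applies.
\end{proof}

The usual energy estimate for \eqref{general} uses only the Lipschitz continuity of $B$ and the monotonicity of the sum $A+B$. Under these two hypotheses alone, no amount of memory helps.

\begin{proposition}\label{prop:half}
Let $\gamma\beta>1/2$. For every one-call scheme there are $a,b\in\mathbb C$ with $|b|\le\beta$ and $\re(a+b)>0$ such that, for $Ax=ax$ and $Bx=bx$ on $\mathbb C$, every run with $p_0\ne0$ is well defined and unbounded.
\end{proposition}

\begin{proof}
Suppose that $\re V\ge\theta|H-1|$ on $\T$. Since $\re V(e^{it})=O(t^2)$, the scheme is of Tseng type, and division by $|1-z|^2$ gives $\frac12-\re R\ge\theta|P|$ on $\T$. The mean of $\re R$ is $0$ and the mean of $|P|$ is at least $\kappa_1=1$. Thus $\theta\le\frac12$, a contradiction.

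Consequently, the open set of pairs $(z,b)$ with $z\in\D$, $|b|<\beta$ and $\re(V(z)+\gamma b(H(z)-1))<0$ is nonempty. Choose such a pair with $V(z)+\gamma bH(z)\ne V(0)$, and put $\gamma a=-V(z)-\gamma bH(z)$. Then $\re(a+b)>0$, $V(0)+\gamma a\ne0$, and the denominator in \eqref{generating} vanishes at $z$.
\end{proof}

\section{Linear Rates for Strongly Monotone Inclusion Problems}

Under strong monotonicity, the stepsize becomes the leading constant of the linear rate. This lets us compare our schemes with algorithms that have no stepsize at all.

\begin{theorem}\label{thm:rate}
Let $\sigma>0$.
\begin{enumerate}
\item Let $A+B$ be $\sigma$-strongly monotone, with zero $\bar x$. Let $(p_n)$ be either a run of the scheme \eqref{coeff} with $\gamma\beta<\sqrt{13/40}$, or the last round in Theorem \ref{thm:sharp}(ii)(2). Then, with a constant $c$ depending only on $\gamma\beta$,
\[
\limsup_{n\to\infty}\|p_n-\bar x\|^{1/n}\le\exp\Big(-\frac{\gamma\sigma}{1+c\gamma\sigma}\Big).
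\]
\item Let $\Hc$ be infinite-dimensional and let $A=\sigma\Id$. For every deterministic algorithm that accesses $B$ through its values, there is an affine, monotone and $\beta$-Lipschitzian $B$ such that the zero $\bar x$ of $A+B$ is nonzero and, for all $N$, the output $y_N$ after $N$ evaluations satisfies
\[
\|y_N-\bar x\|\ge q^N\|\bar x\|,\qquad q=\psi^{-1}(-\sigma/\beta)=1-\theta_*\frac\sigma\beta+O\Big(\frac{\sigma^2}{\beta^2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
As $\sigma/\beta\to0$, the optimal asymptotic factor per evaluation for smooth $B$ is therefore $\exp(-(\theta_*+o(1))\sigma/\beta)$. To leading order, reducing the error by a factor $e$ costs $\frac{3\sqrt3}{4}\beta/\sigma\approx1.299\,\beta/\sigma$ evaluations. Without smoothness, $\sqrt{40/13}\,\beta/\sigma\approx1.754\,\beta/\sigma$ suffice, compared with $2\beta/\sigma$ in \cite{KLL}. Part (ii) is a version of the lower bound of \cite{SA}, obtained with the resisting oracle of \cite{NY}. We include it because the comparison with (i) needs a single instance that is hard for all $N$.
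\end{remark}

\begin{proof}
(i) In both cases $\sum_n\|d_n\|^2<+\infty$ and $(p_n)$ is bounded. Let $\Gamma_m=\sum_{k=1}^{r+1}\|d_{m-k}\|^2$. The constants below depend only on $\theta$.

Set $d_n$ and $g_n$ to zero outside $\{m,\dots,N\}$. In the first case, the truncated sequences come from the sequence that equals $p_{m-1}$ before time $m$ and $p_N$ after time $N$. So Lemma \ref{lem:key}(iii) applies to them, and we put $c_0=0$. In the second case $\|M_n-M_{n-1}\|\to0$, so Lemma \ref{lem:frozen} applies for large $m$. For $m\le n\le N$, truncation changes $D_n+c_0E_n$ only if $n\le m+r$, and then by at most a constant times $\sqrt{\Gamma_m}\|d_n\|$. Using \eqref{En} and Young's inequality, and letting $N\to\infty$, we find $\varepsilon_1,c_2>0$ such that, for all large $m$,
\[
\sum_{n\ge m}D_n\ge(r+1)\varepsilon_1\sum_{n\ge m}\|d_n\|^2-c_2\Gamma_m\ge\varepsilon_1\sum_{n\ge m}\Gamma_n-c_3\Gamma_m ,
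\]
where $c_3=c_2+(r+1)\varepsilon_1$.

Let $s=\gamma\sigma$ and
\[
S_m=\sum_{n\ge m}\big(s\|p_{n-1}-\bar x\|^2+\varepsilon_1\Gamma_n\big).
\]
Sum \eqref{onestep} over $n\ge m$ with $x=\bar x$. Since $\liminf_N\Phi_N\ge0$, strong monotonicity gives
\[
S_m\le s\|p_{m-1}-\bar x\|^2+\Phi_{m-1}+c_3\Gamma_m .
\]
We have $\|w_m\|^2\le c_4\Gamma_m$, so Young's inequality gives
\[
\Phi_{m-1}\le\Big(\frac12+\frac{c_4s}{2\varepsilon_1}\Big)\|p_{m-1}-\bar x\|^2+\frac{\varepsilon_1}{2s}\Gamma_m .
\]
Hence $S_m\le\frac{1+cs}{2s}(S_m-S_{m+1})$ for a suitable $c$, and $S_{m+1}\le\exp(-\frac{2s}{1+cs})S_m$. Since $s\|p_{m-1}-\bar x\|^2\le S_m$, this proves (i).

(ii) Let $T=(\psi_{j-i})_{i,j\ge0}$, where $\psi_k=0$ for $k<-1$, act on real $\ell^2$ with standard basis $(e_i)$. This Toeplitz operator has a symbol with values in $K$, so it is monotone and $\|T\|\le1$. Moreover, $Te_j\in\operatorname{span}\{e_0,\dots,e_{j+1}\}$, and $v=(q^i)_{i\ge0}$ satisfies $Tv=\psi(q)v-\psi_{-1}q^{-1}e_0$.

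Given an orthonormal sequence $(f_i)$ in $\Hc$, let $O:\ell^2\to\Hc$ be the isometry $e_i\mapsto f_i$, and set
\[
Bx=\beta\big(OTO^*x+\psi_{-1}q^{-1}f_0\big),\qquad\bar x=Ov .
\]
Then $B$ is monotone and $\beta$-Lipschitzian, and $B\bar x=-\sigma\bar x$.

The output $y_N$ and the next query $z_N$ are determined by $Bz_0,\dots,Bz_{N-1}$. Recursively choose a unit vector $f_N$ orthogonal to $f_0,\dots,f_{N-1}$ and to all $y_k,z_k$ with $k\le N$. Then $O^*z_N\in\operatorname{span}\{e_0,\dots,e_{N-1}\}$, so $Bz_N$ depends only on $f_0,\dots,f_N$ and the recursion is consistent. Since $y_N\perp f_i$ for $i\ge N$, we obtain $\|y_N-\bar x\|^2\ge\sum_{i\ge N}q^{2i}=q^{2N}\|\bar x\|^2$. The expansion of $q$ follows from Lemma \ref{lem:psi}(i).
\end{proof}

\section{A Primal-Dual Solver for Composite Inclusion Problems}

We finally apply Theorem \ref{thm:five} to Problem 2. Finite sums $\sum_iL_i^*G_iL_i$, as in \cite{Tongnoi}, are covered by taking $\mathcal G$ to be a direct sum. For primal and dual stepsizes $\tau$ and $\varsigma$, the one-call primal-dual methods of \cite{MBG,MTpd} are proved to converge when $2\tau\nu+\tau\varsigma\|L\|^2<1$. A longer past relaxes this condition.

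\begin{corollary}
In Problem 2, let $\tau,\varsigma>0$ satisfy $1.89\,\tau\nu+\tau\varsigma\|L\|^2\le1$. Let $(x_n,v_n)=(x_0,v_0)\in\Hc\oplus\mathcal G$ for $n\le0$. With the notation \eqref{hat}, set
\[
(\forall n\ge1)\quad\left\lfloor
\begin{array}{l}
x_n=J_{\tau A}\big(\widehat x_n-\tau L^*\widehat v_n-\frac\tau{13}(24Cx_{n-1}-10Cx_{n-2}-Cx_{n-4})\big),\\[1mm]
v_n=J_{\varsigma G^{-1}}\big(\widehat v_n+\varsigma L(2x_n-\widehat x_n)\big).
\end{array}\right.
\]
Then $(x_n,v_n)$ converges weakly to a solution of Problem 2.
\end{corollary}

\begin{proof}
We renorm the product space as in \cite{VuPD}. On $\Hc\oplus\mathcal G$ define
\begin{gather*}
\mathbf A(x,v)=(Ax+L^*v)\times(G^{-1}v-Lx),\qquad\mathbf B(x,v)=(Cx,0),\\
\mathbf W(x,v)=(\tau^{-1}x-L^*v,\ \varsigma^{-1}v-Lx).
\end{gather*}
The operator $\mathbf A$ is maximally monotone, and $\zer(\mathbf A+\mathbf B)$ is the solution set of Problem 2. Let $\delta=\tau^{-1}-\varsigma\|L\|^2\ge1.89\,\nu$. Then $\mathbf W$ is self-adjoint and strongly positive, and $\|(x,v)\|_{\mathbf W}^2\ge\delta\|x\|^2$. By duality, $\|\mathbf W^{-1}(y,0)\|_{\mathbf W}\le\|y\|/\sqrt\delta$.

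In the norm $\|\cdot\|_{\mathbf W}$, therefore, $\mathbf W^{-1}\mathbf A$ is maximally monotone and $\mathbf W^{-1}\mathbf B$ is monotone and $(\nu/\delta)$-Lipschitzian. The iteration is equivalent to
\[
\mathbf W(\widehat x_n-x_n,\widehat v_n-v_n)-\big((HCx)_n,0\big)\in\mathbf A(x_n,v_n),
\]
which is \eqref{five} for these two operators with $\gamma=14/13$, $U_n=\Id$ and no errors. Since $\gamma\nu/\delta\le14/24.57<0.57<\sqrt{13/40}$, Theorem \ref{thm:five} applies.
\end{proof}

\end{document}
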